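\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\T}{\mathbb T}
\newcommand{\HH}{\mathbb H}
\newcommand{\F}{\mathcal F}
\newcommand{\Ph}{\mathcal P}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\curl}{\operatorname{curl}}

\title{Pontryagin Duality for Virtual Persistence Diagrams of Infinite Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Virtual persistence diagrams are formal differences of persistence diagrams.
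They form an abelian group carrying the $1$-Wasserstein metric. When finitely
many intervals are allowed, this group is a lattice, and Pontryagin duality
recovers it from its characters. We determine when duality survives in infinite
rank. For a closed set of intervals in the birth--death half-plane, the
completed group is Pontryagin reflexive exactly when two conditions hold:
locally constant $1$-Lipschitz functions recover the distances in each compact
subset off the diagonal, and the set does not become dense at infinity. For
filtrations indexed by a closed set $J\subset\R$, this says that $J$ has
Lebesgue measure zero. If only the second condition fails, the bidual exceeds
the group by exactly one circle. Higher dimensions admit no such classification.
For locally finite subsets of $\R^3$, reflexivity is not a Borel property. For
locally finite subsets of $\R^7$, the extra summand can be any reflexive Polish
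abelian group, and we identify all groups that occur.
\end{abstract}

\section{Introduction}

Persistence diagrams summarize filtered data by multisets of intervals.
Bubenik and Elchesen \cite{BE} showed that their formal differences form an
abelian group $K(X,A)$ with a translation-invariant $1$-Wasserstein metric.
Here $X$ is the space of allowed intervals and $A$ is the diagonal. Fanning and
Aktas \cite{FA} asked whether the harmonic analysis of this group represents
diagrams intrinsically. They treated finite $X\setminus A$, where characters are
circle-valued phase functions on the intervals, and they proposed extending the
theory to infinite rank and to Cauchy completions.

Such an extension must first settle whether Pontryagin duality still holds.
Each element of the completion $G=G(X,A)$ of $K(X,A)$ evaluates phases
additively and continuously, which gives a map $\alpha:G\to G^{\wedge\wedge}$.
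The group is \emph{reflexive} if $\alpha$ is a topological isomorphism. In that
case the diagrams are exactly the continuous additive evaluations of phases.
The classical duality theorem requires local compactness, which is lost as soon
as distinct intervals can be arbitrarily close.

\paragraph{Objective.}
The first objective is to decide reflexivity for every closed set of intervals
in the birth--death half-plane. The second is to identify what the bidual
contains besides diagrams. The third is to learn whether a comparable answer
exists in higher dimensions, where the signed diagrams of multiparameter
persistence are supported.

\paragraph{Main Results.}
Let $\HH=\{(b,d):b\le d\}$, with diagonal $\Delta$. Call a compact metric space
a \emph{dust} if its distances are recovered by locally constant $1$-Lipschitz
functions (Definition~\ref{def:dust}). Call $(X,A)$ \emph{dust-like} if every
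compact subset of $X\setminus A$ is a dust. Call $X\subset\HH$ \emph{dense at
infinity} if the distance from $z\in\HH$ to $X$ tends to zero as $|z|\to\infty$.

\begin{theorem}[Theorem~\ref{thm:plane}]
Let $X$ be closed, with $\Delta\subset X\subset\HH$. Then $G=G(X,\Delta)$ is
reflexive if and only if $(X,\Delta)$ is dust-like and $X$ is not dense at
infinity. If $(X,\Delta)$ is dust-like and $X$ is dense at infinity, then
\[
G^{\wedge\wedge}=\alpha(G)\oplus\T .
\]
\end{theorem}

The two obstructions are of different kinds. The first is local: it produces
elements of the bidual with real, rather than integer, coefficients. The second
is invisible in every bounded window. It can occur when each bounded window
contains only finitely many nontrivial intervals, because a Lipschitz phase on
such a set can still have a winding number at infinity.

\begin{corollary}[Corollary~\ref{cor:index}]
The completed group of virtual persistence diagrams with birth and death times
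in a closed set $J\subset\R$ is reflexive if and only if $J$ has Lebesgue
measure zero.
\end{corollary}

For every proper dust-like pair we prove that
$G^{\wedge\wedge}=\alpha(G)\oplus\Omega(X,A)$, where the \emph{defect group}
$\Omega(X,A)$ consists of the elements that vanish on all phases of bounded
support (Theorem~\ref{thm:split}). In the half-plane it is $0$ or $\T$. In
general it is subject only to the restrictions that follow directly from its
definition.

\begin{theorem}[Theorem~\ref{thm:universal}]
The defect groups of proper metric pairs are exactly the Polish groups that are
duals of $k_\omega$-groups. Each is realized by a locally finite subset of
$\R^7$ with a base point.
\end{theorem}

Thus a group of virtual persistence diagrams can have index two in its bidual.
It can also have as a complement any second countable locally compact abelian
group, or any separable Banach space.

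\begin{theorem}[Theorem~\ref{thm:borel}]
The closed sets $X\subset\R^3$ containing $0$ for which $G(X,\{0\})$ is
reflexive do not form a Borel, or even an analytic, family. This remains true
among the subsets of one fixed locally finite set.
\end{theorem}

\subsection{Related work}

The group $K(X,A)$ is locally compact, and is complete, exactly when $X/A$ is
uniformly discrete \cite[Lemma~3.1]{FAg}. The infinite-rank heat semigroups of
\cite{FAr} are constructed under that hypothesis. The identification of
continuous characters with Lipschitz phases is known: see \cite{FA} for finite
rank, and \cite[Section~2.3]{FAg} and the reference given there for the general
case. We know of no earlier characterization of reflexivity for these groups.

The problem of characterizing reflexive abelian groups goes back to Kaplan
\cite{Kaplan}; see the survey \cite{CDM}. The closest precedent for our local
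obstruction is Au{\ss}enhofer's nonreflexive group of integer-valued $L^p$
functions \cite{Aus}. Pestov \cite{Pestov} showed that homotopy classes of
circle-valued maps obstruct reflexivity of free abelian topological groups.
Those groups carry a finer topology, and they are discrete over a discrete
space. Our obstruction at infinity is a metric counterpart of his, and it does
occur over discrete spaces.

The dust condition is modeled on uniform separation by locally flat Lipschitz
functions \cite{Weaver,AGPP}. Null subsets of the line also appear in Godard's
description of Lipschitz-free spaces \cite{Godard}. The statement of
Theorem~\ref{thm:universal} parallels Lindenstrauss's theorem that every
separable Banach space has the form $E^{**}/E$ \cite{Lind}, although the
constructions are different.

\subsection{Contributions}

We prove a rounding lemma that replaces the linear part of a bidual element by
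an integer diagram (Lemma~\ref{lem:round}). It gives both directions of the
local criterion. We compute the planar defect group by cancelling the vortices
of a phase in distant holes of $X$ (Proposition~\ref{prop:omega}). We then
encode a $k_\omega$-group in the bounded solutions of a system of equations
$w_a+w_b=w_c$ (Lemma~\ref{lem:system}), and realize those solutions as winding
numbers.

\subsection{Organization}

Section~\ref{sec:background} fixes notation and states the results we cite.
Section~\ref{sec:duality} splits the bidual. Section~\ref{sec:plane} proves the
classification in the half-plane. Section~\ref{sec:universal} realizes all
defect groups. Section~\ref{sec:borel} treats descriptive complexity, and
Section~\ref{sec:conclusion} concludes.

\section{Background and notation}\label{sec:background}

All groups are abelian and Hausdorff. We write $\T=\R/\Z$, and $|t|$ for the
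distance from $t\in\T$ to $0$. For a real function $f$, we write $[f]$ for its
reduction modulo $1$. A sequence of maps converges \emph{boundedly} if it
converges pointwise and its Lipschitz constants are bounded. A set is
\emph{locally finite} if its bounded subsets are finite. We use two elementary
facts about a map $\phi$ into $\T$.
\begin{itemize}
\item[(F1)] If $|\phi|\le1/4$ everywhere, then $\phi=[f]$ with $|f|=|\phi|$ and
$\Lip(f)=\Lip(\phi)$.
\item[(F2)] If $\phi$ is $L$-Lipschitz on pairs at distance less than $\delta$,
then $\Lip(\phi)\le\max\{L,1/(2\delta)\}$.
\end{itemize}

\subsection{Virtual persistence diagrams}

A \emph{proper pair} $(X,A)$ consists of a metric space $(X,d)$ whose closed
balls are compact and a nonempty closed subset $A$. All pairs below are proper.
Subsets of $\R^n$ carry the Euclidean metric. Another norm would give the same
topological groups.

Let $\Lip(X,A)$ be the Banach space of real Lipschitz functions vanishing on
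$A$. The Lipschitz-free space $\F=\F(X,A)$ is the closed span of the evaluations
$\delta_x$ in its dual. We have $\F^*=\Lip(X,A)$, and on bounded sets the
weak$^*$ topology is the metrizable topology of pointwise convergence. A
Lipschitz map from $X$ to a Banach space that vanishes on $A$ extends to a
bounded linear map on $\F$ \cite{Weaver}.

The group $K(X,A)$ is the subgroup of $\F$ generated by the $\delta_x$. On it,
the norm is the Wasserstein distance to zero \cite{BE}:
\begin{equation}\label{eq:W1}
\|\gamma\|=\inf\Big\{\sum_i d(x_i,y_i):\
\gamma=\sum_i(\delta_{x_i}-\delta_{y_i})\Big\},
\end{equation}
where the sums are finite. Its completion $G=G(X,A)$ is its closure in $\F$.

Fix $o\in A$ and put $\eta_n(x)=\min\{1,(2-d(x,o)/n)_+\}$. For $f\in\Lip(X,A)$,
the bound $|f(x)|\le\Lip(f)\,d(x,o)$ gives $\Lip(\eta_nf)\le3\Lip(f)$. Hence
\begin{equation}\label{eq:cutoff}
\eta_nf\longrightarrow f\quad\text{boundedly.}
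\end{equation}

\subsection{Prerequisite harmonic analysis}

The dual $H^\wedge$ of a topological group $H$ is the group of continuous
homomorphisms $H\to\T$ with the compact-open topology. A \emph{$k_\omega$-group}
is an increasing union of a sequence of compact sets that determine its
topology. Every compact subset then lies in a member of the sequence. We use the
following results.
\begin{itemize}
\item The dual of a metrizable group is a $k_\omega$-group \cite{Chasco,Aus}.
\item A quotient of a $k_\omega$-group by a closed subgroup is a
$k_\omega$-group, and each compact subset of the quotient lies in the image of
a compact set \cite{FT}. Consequently the dual of the quotient is topologically
isomorphic to the annihilator of the subgroup.
\item Locally compact groups and real Banach spaces are reflexive as
topological groups; see \cite{CDM}.
\item A linear functional on a dual Banach space is weak$^*$ continuous if its
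restriction to the unit ball is (the Banach--Dieudonn\'e theorem).
\end{itemize}

\section{Pontryagin duality}\label{sec:duality}

\subsection{Characters}

A \emph{phase} is a Lipschitz map $X\to\T$ vanishing on $A$. Let
$\Ph=\Ph(X,A)$ be the group of phases, $\Ph_c$ the subgroup of phases with
bounded support, and $B_L$ the set of $L$-Lipschitz phases. Under pointwise
convergence, $B_L$ is compact and metrizable. We include a proof of the known
description of the dual.

\begin{lemma}\label{lem:dual}
The formula $\chi_\phi(\delta_x)=\phi(x)$ identifies $\Ph$ with $G^\wedge$. The
induced topology on $B_L$ is pointwise convergence, and each compact set lies in
some $B_L$. A map on $\Ph$ is continuous if it is continuous on every $B_L$.
\end{lemma}

\begin{proof}
By \eqref{eq:W1}, $|\chi_\phi(\gamma)|\le\Lip(\phi)\|\gamma\|$. So $\chi_\phi$
extends to $G$, and $B_L$ is equicontinuous, which identifies its topology.

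Conversely, suppose $|\chi|\le1/4$ on the closed ball of radius $r$. If
$|kt|\le1/4$ for $k=1,\dots,n$, then $|t|\le1/(4n)$. Taking
$n=\lfloor r/\|\gamma\|\rfloor$ gives $|\chi(\gamma)|\le\|\gamma\|/(2r)$ for
$0<\|\gamma\|\le r$. For other $\gamma$ this bound is trivial. Thus $\chi$ comes
from $B_{1/(2r)}$. Compact subsets of $G^\wedge$ are equicontinuous by Ascoli's
theorem, so each lies in some $B_L$. The last assertion holds because
$G^\wedge$ is a $k_\omega$-group.
\end{proof}

Thus $G^{\wedge\wedge}=\Ph^\wedge$, with the topology of uniform convergence on
each $B_L$. The evaluation map $\alpha(\gamma)(\phi)=\chi_\phi(\gamma)$ is
continuous.

\begin{definition}
The \emph{defect group} is
$\Omega(X,A)=\{\Lambda\in\Ph^\wedge:\Lambda=0\text{ on }\Ph_c\}$.
\end{definition}

By \eqref{eq:cutoff},
\begin{equation}\label{eq:liftable}
[f]\in\overline{\Ph_c}\qquad\text{for all }f\in\Lip(X,A).
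\end{equation}

\subsection{Linear parts and rounding}

\begin{lemma}\label{lem:linear}
For each $\Lambda\in\Ph^\wedge$ there is a unique $\pi\Lambda\in\F$ such that
$\Lambda[f]=(\pi\Lambda)(f)\bmod1$ for all $f\in\Lip(X,A)$. The map $\pi$ is a
continuous homomorphism, and $\pi\alpha(\gamma)=\gamma$.
\end{lemma}

\begin{proof}
The map $t\mapsto\Lambda[tf]$ is a continuous character of $\R$. It therefore
equals $t\mu(f)\bmod1$ for a unique real number $\mu(f)$, and uniqueness makes
$\mu$ linear. Suppose $f_n\to0$ boundedly while $|\mu(f_n)|\ge\varepsilon>0$.
Then $g_n=f_n/(2\mu(f_n))\to0$ boundedly and $\Lambda[g_n]=1/2$, which is
impossible. By the Banach--Dieudonn\'e theorem, $\mu\in\F$. Set
$\pi\Lambda=\mu$.

If $|\Lambda|\le1/4$ on $B_L$ and $\Lip(f)\le1$, then $t\mu(f)$ stays within
$1/4$ of $\Z$ for $0\le t\le L$. Hence $\|\mu\|\le1/(4L)$, and $\pi$ is
continuous. The remaining claims follow from uniqueness.
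\end{proof}

A \emph{step function} is an element of $\Lip(X,A)$ with bounded support and
finite range. Equivalently, it is a linear combination of indicators of compact
open subsets of $X\setminus A$.

\begin{lemma}\label{lem:round}
Suppose $\mu\in\F$ takes integer values on integer-valued step functions. Then
some $\gamma\in G$ agrees with $\mu$ on all step functions and satisfies
\[
\|\gamma\|\le s(\mu):=\sup\{\mu(f):f\text{ a step function},\ \Lip(f)\le1\}.
\]
\end{lemma}

\begin{proof}
Since $X$ is second countable, $X\setminus A$ has countably many compact open
subsets. Enumerate them. The first $n$ generate a partition of $X$ into
nonempty closed sets $U_0\supset A$ and $U_1,\dots,U_m$, where $U_1,\dots,U_m$
are compact and open. For $i\ne j$, the distance $d_{ij}=d(U_i,U_j)$ is positive
and attained. Consider the flow problem
\[
\text{minimize }\sum_{i\ne j}a_{ij}d_{ij}
\quad\text{subject to}\quad a_{ij}\ge0,\qquad
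\sum_{j\ne i}(a_{ij}-a_{ji})=\mu(1_{U_i})\quad(i\ge1).
\]
Its dual maximizes $\mu(\sum_{i\ge1}c_i1_{U_i})$ subject to $c_0=0$ and
$c_i-c_j\le d_{ij}$. The optimal value is therefore at most $s(\mu)$. The
demands are integers, so there is an integer optimal flow.

Let $W=\{(x,y)\in X^2:x\ne y\}$. Define a measure $\nu_n$ on $W$ by placing mass
$a_{ij}$ at a pair in $U_i\times U_j$ at distance $d_{ij}$. Then
$\int d(x,y)\,d\nu_n\le s(\mu)$. For each step function $f$ and all large $n$,
\begin{equation}\label{eq:flow}
\int(f(x)-f(y))\,d\nu_n=\mu(f).
\end{equation}
The integer-valued measures $\nu_n$ are uniformly bounded on each compact subset
of $W$. A subsequence therefore converges vaguely to a finite or countable sum
$\nu=\sum_i\delta_{(x_i,y_i)}$, and $\sum_id(x_i,y_i)\le s(\mu)$. Put
$\gamma=\sum_i(\delta_{x_i}-\delta_{y_i})\in G$.

For a step function $f$, the quotient $(f(x)-f(y))/d(x,y)$ belongs to $C_0(W)$.
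Indeed, where its modulus is at least $\varepsilon$, one of $x,y$ lies in the
compact support of $f$, and $d(x,y)$ lies between two positive constants. The
measures $d(x,y)\,\nu_n$ have bounded total mass, so \eqref{eq:flow} passes to
the limit and gives $\gamma(f)=\mu(f)$.
\end{proof}

\subsection{Splitting of the bidual}

\begin{definition}\label{def:dust}
A compact metric space $C$ is a \emph{dust} if, for all $x,y\in C$,
\[
d(x,y)=\sup\{g(x)-g(y):\ g:C\to\R\text{ locally constant},\ \Lip(g)\le1\}.
\]
A pair $(X,A)$ is \emph{dust-like} if every compact subset of $X\setminus A$ is
a dust.
\end{definition}

Finite spaces are dusts, and dusts are totally disconnected. A Cantor set of
positive measure in $\R$ is not a dust; see the proof of
Corollary~\ref{cor:index}.

\begin{lemma}\label{lem:dust}
Let $(X,A)$ be dust-like. Then step functions separate the points of $\F$, and
every element of $\Ph_c$ has the form $[f]$ with $f\in\Lip(X,A)$.
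\end{lemma}

\begin{proof}
Put $\tau_\varepsilon(t)=\operatorname{sgn}(t)(|t|-\varepsilon)_+$. Applying
\eqref{eq:cutoff} and composing with $\tau_\varepsilon$ shows that the Lipschitz
functions with compact support in $X\setminus A$ separate the points of $\F$.
Let $f$ be such a function, with support $C$ and $\Lip(f)\le1$. For $x,y\in C$,
choose a locally constant $1$-Lipschitz function $g_{xy}$ on $C$ with
$g_{xy}(x)=f(x)$ and $g_{xy}(y)>f(y)-\varepsilon$. For a finite
$\varepsilon$-net $F\subset C$, let
\[
g=\min_{x\in F}\max_{y\in F}g_{xy}.
\]
Then $f-\varepsilon<g\le f$ on $F$, so $|g-f|\le3\varepsilon$ on $C$. It follows
that $|\tau_{3\varepsilon}\circ g|\le|f|$. Since $f=0$ off $C$, the extension of
$\tau_{3\varepsilon}\circ g$ by zero is $1$-Lipschitz. It is a step function
within $6\varepsilon$ of $f$. This proves the first claim.

Let $\phi\in\Ph_c$. The set $\{|\phi|\ge1/4\}$ is a compact subset of
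$X\setminus A$. Each point of $X\setminus A$ has a compact totally disconnected
neighborhood, and hence a base of compact open neighborhoods. So we can cover
this set by finitely many disjoint compact open subsets of $X\setminus A$, on
each of which $\phi$ varies by less than $1/4$. This gives a step function $g$
with $|\phi-[g]|\le1/4$, and (F1) applies.
\end{proof}

\begin{theorem}\label{thm:split}
If $(X,A)$ is dust-like, then $\alpha$ is a topological embedding and
\[
G^{\wedge\wedge}=\alpha(G)\oplus\Omega(X,A)
\]
as topological groups. If $(X,A)$ is not dust-like, then $G$ is not reflexive.
\end{theorem}

\begin{proof}
Let the pair be dust-like and let $\Lambda\in\Ph^\wedge$. An integer-valued
$f$ has $[f]=0$, so $\pi\Lambda$ satisfies the hypothesis of
Lemma~\ref{lem:round}. By that lemma and Lemma~\ref{lem:dust},
$\pi\Lambda\in G$. Thus $\pi:\Ph^\wedge\to G$ is a continuous left inverse of
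$\alpha$. Its kernel is the annihilator of $\{[f]:f\in\Lip(X,A)\}$. This
annihilator equals $\Omega(X,A)$ by \eqref{eq:liftable} and
Lemma~\ref{lem:dust}.

Now suppose that Definition~\ref{def:dust} fails for points $x,y$ of a compact
set $C\subset X\setminus A$. Apply Lemma~\ref{lem:round} to $\delta_x$ in the
pair $(C,\{y\})$. It gives $\gamma$ with $\|\gamma\|<d(x,y)=\|\delta_x\|$. So
$\mu=\delta_x-\gamma$ is nonzero and annihilates all step functions of this
pair. These include all integer-valued elements of $\Lip(C,\{y\})$.

For each $t\in\R$, the formula $\Lambda_t[f]=t\mu(f)\bmod1$ is therefore well
defined. Since $\T$ is divisible, it extends to a homomorphism on
$\Ph(C,\{y\})$. The extension is continuous: if $\phi_n\to\phi$ in $B_L$, the
convergence is uniform on $C$, so (F1) eventually gives $\phi_n-\phi=[f_n]$
with $f_n\to0$ boundedly.

Compose $\Lambda_t$ with $\phi\mapsto\phi|_C-\phi(y)$. We obtain an element of
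$\Ph(X,A)^\wedge$ whose image under $\pi$ is $t\mu'$, where
$\mu'(f)=\mu(f|_C-f(y))$. Since $d(C,A)>0$, every Lipschitz function on $C$
extends to an element of $\Lip(X,A)$. Hence $\mu'\ne0$.

If $G$ were reflexive, it would contain the line $\R\mu'$. To exclude this, take
$f\in\Lip(X,A)$ and let $S_f:\F\to L^1(\R)$ be the linear extension of
\[
x\longmapsto1_{(-\infty,f(x))}-1_{(-\infty,0)}.
\]
It maps $G$ into the closed set of integer-valued functions. If both $S_f\mu'$
and $\sqrt2\,S_f\mu'$ are integer-valued, then $S_f\mu'=0$, and so
$\mu'(f)=\int S_f\mu'=0$. As $f$ is arbitrary, this contradicts $\mu'\ne0$.
\end{proof}

\section{Duality on the birth--death half-plane}\label{sec:plane}

\subsection{Winding numbers}

Let $X\subset\R^n$ be closed. For $L\ge1$, put
$V_L=\{y\in\R^n:d(y,X)\le1/(100L)\}$. A \emph{cycle} is a closed curve, or a
path with both endpoints in $A$.

\begin{lemma}\label{lem:degree}
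Each $\phi\in B_L$ has a $3L$-Lipschitz extension $\tilde\phi:V_L\to\T$. For a
cycle $c$ in $V_L$, all $3L$-Lipschitz extensions of $\phi$ to $X\cup c$ have
the same winding number $\deg_c\phi$ along $c$. This integer is locally constant
on $B_L$, and it is additive when $\phi,\psi,\phi+\psi\in B_L$. It is zero if
$\phi$ vanishes within distance $1$ of $c$.
\end{lemma}

\begin{proof}
Extend the real and imaginary parts of $e^{2\pi i\phi}$ by McShane's theorem.
This gives a $9L$-Lipschitz map $F:\R^n\to\mathbb C$. On $V_L$ we have
$|F|\ge9/10$, so $F/|F|$ is $10L$-Lipschitz there. Since
$|s-t|\le|e^{2\pi is}-e^{2\pi it}|/4$ on $\T$, the map
$\tilde\phi=(2\pi)^{-1}\arg F$ is $3L$-Lipschitz.

At a point of $c$, any $3L$-Lipschitz extension is within $3/100$ of the value
of $\phi$ at a nearest point of $X$. These nearest points form a bounded set, on
which convergence in $B_L$ is uniform. All remaining claims follow because a
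loop in $\T$ that omits $1/2$ has winding number zero.
\end{proof}

Increasing $L$ does not change $\deg_c\phi$ as long as $c\subset V_L$. Suppose
that $(c_t)_{t\ge1}$ is a continuous family of cycles that leaves every bounded
set, and that $\max_{y\in c_t}d(y,X)\to0$. By homotopy invariance,
$\deg_{c_t}$ is independent of $t$ on $B_L$ once $t$ is large in terms of $L$.
Therefore
\begin{equation}\label{eq:winding}
w(\phi)=\lim_{t\to\infty}\deg_{c_t}\phi
\end{equation}
is a continuous homomorphism $\Ph\to\Z$ vanishing on $\Ph_c$. It can be computed
from any Lipschitz extension of $\phi$ whose domain contains $c_t$ for all large
$t$.

\subsection{The planar defect group}

In this subsection we rotate so that $\HH$ is the closed upper half-plane in
$\mathbb C$ and $\Delta=\R$.

\begin{proposition}\label{prop:omega}
Let $X$ be closed, with $\Delta\subset X\subsetneq\HH$. Then
$\Omega(X,\Delta)\cong\T$ if $X$ is dense at infinity, and $\Omega(X,\Delta)=0$
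otherwise.
\end{proposition}

\begin{proof}
\emph{Suppose that $X$ is dense at infinity.} Define $w$ by \eqref{eq:winding},
where $c_t$ is the upper semicircle from $t$ to $-t$. Choose
$z_0\in\HH\setminus X$. The function
\[
\frac1{2\pi}\arg\big((z-z_0)(z-\overline{z_0})\big)
\]
vanishes on $\Delta$ and is Lipschitz outside small discs about $z_0$ and
$\overline{z_0}$. It winds once along large semicircles, so $w$ is onto.

If $w(\phi)=0$, lift $\tilde\phi$ on the simply connected set
$\HH\cap\{|z|\ge R\}$, for large $R$. The lift can be chosen to vanish on both
boundary rays. It is Lipschitz, since path distance in this set is at most
$\pi/2$ times Euclidean distance. Cutting it off near $|z|=R$ gives
$f\in\Lip(X,\Delta)$ with $\phi-[f]\in\Ph_c$. By \eqref{eq:liftable},
$\ker w=\overline{\Ph_c}$. Hence $\Omega(X,\Delta)=\{tw:t\in\T\}\cong\T$.

\medskip
\emph{Suppose that $X$ is not dense at infinity.} There are $\delta>0$ and an
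unbounded set of points of $\HH$ at distance more than $\delta$ from $X$. Given
$\phi\in B_L$, we show that $\phi\in\overline{\Ph_c}$.

Tile $\HH$ by the closed cells of the square grid of side
$h<\min\{\delta/2,1/(50L)\}$. A cell is \emph{occupied} if it meets $X$, and
\emph{empty} otherwise. Infinitely many cells are empty. For a real cochain
$\omega$ on oriented edges, let $\curl\omega$ denote its sum around each cell.
Call $\omega$ \emph{admissible} if it is bounded, it vanishes on $\Delta$, and
$\curl\omega$ is integer-valued and zero on occupied cells.

An admissible cochain defines a phase $\phi_\omega$ as follows. Summing $\omega$
along paths from $\Delta$ assigns an element of $\T$ to each vertex. On an
occupied cell, lift the four vertex values to a real primitive of $\omega$,
interpolate bilinearly, and reduce modulo $1$. The definitions agree on common
faces. Two points of $X$ at distance $s<h$ lie in intersecting occupied cells,
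and are joined within them by a path of length at most $\sqrt2\,s$. So (F2)
gives
\begin{equation}\label{eq:cochain}
\Lip(\phi_\omega)\le(2\|\omega\|_\infty+1)/h.
\end{equation}

\emph{Step 1: discretization.} For each vertex $v$, choose a nearest point
$x_v\in X$. On an edge $vv'$ oriented rightward or upward, let
$\omega\in(-1/2,1/2]$ represent $\phi(x_{v'})-\phi(x_v)$. On the edges of an
occupied cell, $|\omega|\le4Lh$. Since $16Lh<1$, the cochain $\omega$ is
admissible. Comparing with a corner of the cell gives
$|\phi-\phi_\omega|\le3Lh+8Lh<1/4$ on $X$. By (F1) and \eqref{eq:liftable}, it
suffices to show that $\phi_\omega\in\overline{\Ph_c}$.

\emph{Step 2: cancellation of the total curl.} Pull $\omega$ back by the
coordinatewise retraction onto the box $D_n=[-nh,nh]\times[0,nh]$, giving
collapsed edges the value zero. The result is admissible and bounded by $1/2$.
It agrees with $\omega$ on $D_n$ and has zero curl on cells outside $D_n$. Let
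$N\in\Z$ be its total curl.

The empty cells meet infinitely many columns or infinitely many rows. In the
first case, choose $|N|$ empty cells in distinct columns disjoint from $D_n$,
and draw an upward ray from the center of each. In the second case, choose them
in distinct rows disjoint from $D_n$, and draw rightward rays. A cochain with
constant value $\pm1$ on the edges crossed by one ray, and zero elsewhere, has
curl of modulus one at the initial cell and zero curl at all other cells.
Different rays cross different edges, and none of these edges lies in $\Delta$
or $D_n$.

Adding these cochains with the appropriate sign gives an admissible $\omega_n$
whose curl is finitely supported and has sum zero. Moreover
$\|\omega_n\|_\infty\le3/2$, and $\omega_n=\omega$ on $D_n$. By
\eqref{eq:cochain}, $\phi_{\omega_n}\to\phi_\omega$ boundedly.

\emph{Step 3: lifting.} Pair the positive and negative units of
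$\curl\omega_n$ by finite paths of adjacent cells. This gives a finitely
supported integer cochain $\kappa$, zero on $\Delta$, with
$\curl\kappa=\curl\omega_n$. The bounded cochain $\omega_n-\kappa$ has a real
primitive vanishing on $\Delta$, and its bilinear interpolation $f$ is Lipschitz
on $\HH$. The phases $\phi_{\omega_n}$ and $[f]$ agree on every occupied cell
with no edge in the support of $\kappa$. Hence $\phi_{\omega_n}-[f]\in\Ph_c$,
and $\phi_{\omega_n}\in\overline{\Ph_c}$ by \eqref{eq:liftable}. Letting
$n\to\infty$ completes the proof.
\end{proof}

\subsection{Classification}

\begin{theorem}\label{thm:plane}
Let $X$ be closed, with $\Delta\subset X\subset\HH$. Then $G=G(X,\Delta)$ is
reflexive if and only if $(X,\Delta)$ is dust-like and $X$ is not dense at
infinity. If $(X,\Delta)$ is dust-like and $X$ is dense at infinity, then
$G^{\wedge\wedge}=\alpha(G)\oplus\T$.
\end{theorem}

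\begin{proof}
A dust-like pair has $X\ne\HH$. Combine Theorem~\ref{thm:split} with
Proposition~\ref{prop:omega}.
\end{proof}

\begin{corollary}\label{cor:index}
Let $J\subset\R$ be closed, and let $X_J=\Delta\cup\{(s,t)\in J^2:s\le t\}$ in
birth--death coordinates. Then $G(X_J,\Delta)$ is reflexive if and only if $J$
has Lebesgue measure zero.
\end{corollary}

\begin{proof}
Suppose that $J$ is null. Choose an open set $U\supset J$ of measure less than
$\varepsilon$, and put $g(t)=\int_0^t1_{\R\setminus U}$. The map
$(s,t)\mapsto(g(s),g(t))$ is $1$-Lipschitz and locally constant on $J^2$, and it
moves points by at most $2\varepsilon$. Composing it with unit linear
functionals shows that every compact subset of $J^2$ is a dust. An interval in
$\R\setminus J$ gives an infinite half-strip in $\HH\setminus X_J$, so $X_J$ is
not dense at infinity.

If $J$ is not null, choose a compact $J_0\subset J$ of positive measure and
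$t\in J$ with $t>\max J_0$. A locally constant $1$-Lipschitz function on $J_0$
changes value only across finitely many gaps. Its increment between the
endpoints is thus at most $\operatorname{diam}J_0-|J_0|$. So $J_0\times\{t\}$ is
not a dust.
\end{proof}

\begin{example}
Let $X$ consist of $\Delta$ and the points $z/\sqrt{|z|}$ with
$z\in\Z^2\cap(\HH\setminus\Delta)$. Each bounded window contains finitely many
nontrivial intervals, so the finite-rank theory of \cite{FA} applies within it.
The map $z\mapsto z/\sqrt{|z|}$ is a homeomorphism of $\HH$ whose derivative
tends to zero at infinity. Hence $X$ is dense at infinity, and
$G^{\wedge\wedge}=\alpha(G)\oplus\T$.
\end{example}

\begin{example}
For $X=\HH$, every phase has a unique lift in $\Lip(\HH,\Delta)$, with the same
Lipschitz constant. By compactness, $f\mapsto[f]$ is a homeomorphism from each
weak$^*$ ball onto the corresponding $B_L$. So $\pi:G^{\wedge\wedge}\to\F$ is a
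topological isomorphism. For the full half-plane, double duality replaces
integer multiplicities by real ones.
\end{example}

\section{Realization of defect groups}\label{sec:universal}

\begin{theorem}\label{thm:universal}
For a topological group $P$, the following are equivalent.
\begin{enumerate}
\item[(i)] $P\cong\Omega(X,A)$ for some proper pair.
\item[(ii)] $P$ is Polish and is isomorphic to the dual of a $k_\omega$-group.
\item[(iii)] $P\cong\Omega(X,\{o\})$ for some locally finite $X\subset\R^7$ and
$o\in X$.
\end{enumerate}
In case (iii), $G^{\wedge\wedge}=\alpha(G)\oplus P$. Every reflexive Polish
group satisfies these conditions.
\end{theorem}

The last two assertions follow from Theorem~\ref{thm:split} and from the fact
that duals of metrizable groups are $k_\omega$-groups. Clearly (iii) implies
(i). To see that (i) implies (ii), note that $\Omega(X,A)$ is the dual of the
$k_\omega$-group $\Ph/\overline{\Ph_c}$. It is Polish because it is a closed
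subgroup of $\prod_nC(B_n,\T)$.

It remains to prove that (ii) implies (iii). Write $P=Q^\wedge$ with $Q$ a
$k_\omega$-group. Dividing $Q$ by the common kernel of its characters does not
change its dual. We may therefore assume that a dense sequence $(\xi_i)$ in $P$
separates the points of $Q$. Then $|x|=\sum_i2^{-i}|\xi_i(x)|$ defines a
continuous invariant metric on $Q$, which induces the topology of each compact
subset.

\subsection{Integer systems}

\begin{lemma}\label{lem:system}
There are disjoint nonempty finite sets $I_1,I_2,\dots$, weights $\ell_j\ge1$
for $j\in I=\bigcup_kI_k$, and a set of triples in $I^3$, with each index in
finitely many triples, such that the following holds. Let $Z_m$ be the group of
integer vectors $w$, indexed by $I_{\ge m}=\bigcup_{k\ge m}I_k$, with
\[
\|w\|:=\sup_j|w_j|/\ell_j<\infty,\qquad
w_a+w_b=w_c\ \text{ for each of the triples $(a,b,c)$ in $I_{\ge m}^3$}.
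\]
There are homomorphisms $q:Z_m\to Q$, compatible with restriction, such that:
\begin{enumerate}
\item[(a)] $q$ is continuous on each ball for coordinatewise convergence;
\item[(b)] each compact subset of $Q$ lies in the image of a ball of some $Z_m$;
\item[(c)] each $w\in Z_m$ with $q(w)=0$ is a coordinatewise limit of a bounded
sequence of finitely supported elements of $Z_m$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose increasing compact symmetric sets $C_n\ni0$ such that
$C_n+C_{n'}\subset C_{n+n'}$ and every compact set lies in some $C_n$. One may
take the $n$-fold sum of the $n$th member of a symmetric defining sequence. Put
$N(s)=\min\{n\ge1:s\in C_n\}$. Choose finite sets $S_k\subset Q$ such that
$S_k\cap C_n$ is $2^{-k}$-dense in $C_n$ for all $n\le k$. For $u\in\Z^{S_k}$,
put
\[
\|u\|=\sum_s|u_s|N(s),\qquad\sigma u=\sum_su_ss .
\]
If $\|u\|\le n$, then $\sigma u\in C_n$.

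A \emph{move at level $k$} is a pair $e=(u_e,v_e)\in\Z^{S_k}\times\Z^{S_{k+1}}$
whose cost
\[
c(e)=\max\big\{1,\ \|u_e\|,\ \|v_e\|,\
\lceil2^k|\sigma u_e-\sigma v_e|\rceil\big\}
\]
is at most $k$. These moves form a finite set $E_k$. For $r\in\Z^{E_k}$, put
\[
\|r\|=\sum_e|r_e|c(e),\qquad
\partial^-r=\sum_er_eu_e,\qquad\partial^+r=\sum_er_ev_e .
\]
We first prove (a)--(c) for the groups of sequences $r=(r_k)_{k\ge m}$ with
\begin{equation}\label{eq:sequences}
r_k\in\Z^{E_k},\qquad\partial^+r_k=\partial^-r_{k+1},\qquad
\|r\|:=\sup_k\|r_k\|<\infty.
\end{equation}

If $\|r\|\le n$, then $x_k=\sigma\partial^-r_k$ lies in $C_n$, and
$|x_{k+1}-x_k|\le2^{-k}n$. Hence $q(r)=\lim x_k$ exists in $C_n$, and
$|x_k-q(r)|\le2^{1-k}n$. This uniform estimate gives (a).

For (b), let $x\in C_n$ with $n\ge2$. For $k\ge n$, choose $s_k\in S_k\cap C_n$
within $2^{-k}$ of $x$. The basis vectors of $s_k$ and $s_{k+1}$ form a move of
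cost at most $n$. Taking $r_k$ to be this single move gives $\|r\|\le n$ and
$q(r)=x$.

For (c), let $\|r\|\le n$ and $q(r)=0$. Then $2^k|x_k|\le2n$. For large $k$, the
pair $(\partial^-r_k,0)$ is therefore a move of cost at most $2n$. Replace $r_k$
by this single move, and replace all later terms by zero. The new sequence
satisfies \eqref{eq:sequences}, has norm at most $2n$, and agrees with $r$ below
level $k$.

It remains to express \eqref{eq:sequences} by triples. Let
\[
I_k=\{a\in\Z^{E_k}:\max_e|a_e|\le k\},\qquad
\ell_a=\max\{1,\max_e|a_e|/c(e)\},
\]
where different levels are regarded as disjoint. Include all triples
$(a,b,a+b)$ in $I_k^3$. Every element of $I_k$ is reached from zero by unit
steps within $I_k$. So the solutions of these equations are exactly the vectors
$w_a=a\cdot r_k$ with $r_k\in\Z^{E_k}$. Moreover $\max_a|w_a|/\ell_a=\|r_k\|$,
the maximum being attained at $a_e=c(e)\operatorname{sgn}(r_{k,e})$.

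For $s\in S_{k+1}$, the $s$-coordinates of $\partial^+r_k$ and
$\partial^-r_{k+1}$ have the form $a\cdot r_k$ and $a'\cdot r_{k+1}$, with
$a\in I_k$ and $a'\in I_{k+1}$. Include the triple $(a,0,a')$, where $0\in I_k$.
This identifies $Z_m$ with the sequences \eqref{eq:sequences}, preserving norms,
finiteness of support and coordinatewise convergence.
\end{proof}

\subsection{A geometric model}

Form a graph as follows. Each index $j\in I$ has a finite path, with at least
one edge, containing a separate vertex for each occurrence of $j$ in a triple.
Each triple has a vertex, called its \emph{gate}. Three edges, called
\emph{connectors}, join the gate to the vertices of its three occurrences. For
each gate, let $R$ be the largest weight in its triple.

This countable graph has degree at most three. We draw a subdivision $\Gamma$ of
it in the unit grid of $\R^3$. Place the $n$th vertex at $(3n,0,0)$. Assign its
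edge ends to distinct ports $(x,0,0)$ with $x\in\{3n-1,3n,3n+1\}$, joined to the
vertex along the axis. Draw an edge with ports $x,x'$ through
\[
(x,0,0),\ (x,0,h),\ (x,1,h),\ (x',1,h),\ (x',0,h),\ (x',0,0).
\]
Use a different positive integer $h$ for each edge, large enough that every
connector has length at least $3R$.

Define $Y\subset\mathbb C^2\times\Gamma\subset\R^7$ by its fibers over $\Gamma$.
Below, $u,u_1,u_2$ range over the complex unit circle.
\begin{itemize}
\item Over the path of $j$, the fiber is the circle $(\ell_ju,0)$.
\item Over a gate, the fiber is the torus $(Ru_1,Ru_2)$.
\item Over the point at relative arclength $t\in(0,1)$ on a connector from the
path of $j$ to a gate, the fiber is
\[
(1-t)(\ell_ju,0)+tR\,\iota(u).
\]
Here $\iota(u)$ is $(u,1)$, $(1,u)$ or $(u,u)$, according as the occurrence is
the first, second or third entry of the triple. This is a round circle of radius
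at least $\ell_j/\sqrt2$.
\end{itemize}
The set $Y$ is closed, and the projection $p:Y\to\Gamma$ is proper. A
\emph{slide} is a path along which $u$ is fixed while the base point moves. Its
speed in $\mathbb C^2$ is at most the speed of the base point. Setting
$u=u_1=u_2=1$ gives a section $\zeta:\Gamma\to Y$.

Let $\Gamma_m$ consist of the paths of indices in $I_{\ge m}$, together with the
gates and connectors of triples in $I_{\ge m}^3$. Put $Y_m=p^{-1}(\Gamma_m)$.
Each $Y\setminus Y_m$ is bounded, and $Y_m$ leaves every bounded set as
$m\to\infty$.

\begin{lemma}\label{lem:paths}
Points $y,y'\in Y_m$ at distance $s<1/2$ are joined in $Y_m$ by a path of length
at most $6s$, made of at most two slides and a geodesic in one fiber.
\end{lemma}

\begin{proof}
Disjoint closed unit edges of the grid are at distance at least $1$. So $p(y)$
and $p(y')$ are joined in $\Gamma_m$ by a path of length at most
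$\sqrt2\,s<1$, which contains at most one gate. Slide both points along it to a
common fiber, choosing the fiber over the gate if there is one. The slides have
total length at most $2s$, and their endpoints are at distance at most
$(1+\sqrt2)s$. In each fiber, geodesic distance is at most $\pi/2$ times
Euclidean distance.
\end{proof}

Choose a finite $1/n$-net in $Y\cap\{n-1\le|y|\le n\}$ for each $n$. Let $X$ be
the union of these nets and one point $o\notin Y$, and let $A=\{o\}$. Then $X$
is locally finite. For each $L$, we have $Y_m\subset V_L$ for all large $m$.

\subsection{Identification of the defect group}

\begin{proof}[Proof of Theorem~\ref{thm:universal}, (ii) implies (iii)]
Let $\phi\in B_L$, and choose $m$ with $Y_m\subset V_L$. For $j\in I_{\ge m}$,
let $w_j(\phi)$ be the winding number of $\phi$ along a fiber over the path of
$j$, as in Lemma~\ref{lem:degree}. Then $|w_j(\phi)|\le6\pi L\ell_j$. The
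connectors are homotopies, and the diagonal circle of a torus is homologous to
the sum of its coordinate circles. Hence $w(\phi)\in Z_m$. Define
\[
\Theta:\Ph\to Q,\qquad\Theta(\phi)=q(w(\phi)).
\]
This is independent of $L$ and $m$. By Lemmas~\ref{lem:degree}
and~\ref{lem:system}(a), $\Theta$ is a continuous homomorphism vanishing on
$\Ph_c$.

\emph{Step 1: each compact subset of $Q$ lies in some $\Theta(B_L)$.} For
$w\in Z_m$, define $\psi_w:Y_m\to\T$ as follows. Over the path and connectors of
$j$, it is $w_j\arg(u)/2\pi$. Over the gate of $(a,b,c)$, it is
$(w_a\arg u_1+w_b\arg u_2)/2\pi$. These formulas match because $w_a+w_b=w_c$.
The map $\psi_w$ is constant along slides and $\|w\|$-Lipschitz along fiber
geodesics.

Extend $\psi_w$ by zero to the finite set $X\setminus Y_m$. By
Lemma~\ref{lem:paths} and (F2), its Lipschitz constant is bounded in terms of
$m$ and $\|w\|$. Let $\phi_w$ be its restriction to $X$. Computing degrees with
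the extension $\psi_w$ gives $w_j(\phi_w)=w_j$ for all but finitely many $j$. So
$\Theta(\phi_w)=q(w)$, and Lemma~\ref{lem:system}(b) proves the claim.

\emph{Step 2: $\ker\Theta=\overline{\Ph_c}$.} Suppose $\Theta(\phi)=0$, and let
$w=w(\phi)\in Z_m$. The map $w'\mapsto\phi_{w'}$ sends finitely supported
elements of $Z_m$ into $\Ph_c$, and it sends bounded coordinatewise convergence
to bounded convergence. By Lemma~\ref{lem:system}(c),
$\phi_w\in\overline{\Ph_c}$. After subtracting $\phi_w$ and increasing $m$, we
may assume that $\phi$ has a Lipschitz extension $\tilde\phi$ to $Y_m$ whose
winding numbers in all fibers are zero.

Put $\theta=\tilde\phi\circ\zeta$. By (F2), this is a Lipschitz map
$\Gamma_m\to\T$. On each fiber, $\tilde\phi-\theta\circ p$ has a unique
continuous real lift vanishing at the section. By uniqueness of lifts over the
paths, connectors and gates, these form a continuous function $f$ on $Y_m$. Thus
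\[
\tilde\phi=[f]+\theta\circ p .
\]
By Lemma~\ref{lem:paths}, $f$ is Lipschitz on pairs at distance less than $1/2$.
The functions $f_n=\eta_n\max\{-n,\min\{f,n\}\}$ have the same property,
uniformly in $n$, and have bounded support. By (F2), $[f_n]\to[f]$ boundedly.

Define $\theta_n$ to equal $\theta$ at lattice points of norm at most $n$, and
on unit edges of $\Gamma_m$ between such points. Set it to zero at the other
lattice points, and interpolate along shortest arcs of $\T$ on the remaining
edges. Then $\theta_n$ has bounded support, and $\theta_n\to\theta$ boundedly.

Restrict $[f_n]+\theta_n\circ p$ to $X\cap Y_m$, and extend it by $\phi$ on the
finite set $X\setminus Y_m$. Since $p$ is proper, these phases lie in $\Ph_c$.
They converge boundedly to $\phi$.

\emph{Step 3: passage to duals.} By Steps 1 and 2, each $\Lambda\in\Omega(X,A)$
equals $\xi\circ\Theta$ for a unique homomorphism $\xi:Q\to\T$. The map
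$B_L\to\Theta(B_L)$ is a quotient map of compact spaces, so $\xi$ is continuous
on $\Theta(B_L)$. By Step 1, it is continuous on every compact set, and hence on
$Q$. Thus $\xi\mapsto\xi\circ\Theta$ is an isomorphism
$Q^\wedge\to\Omega(X,A)$. It is a homeomorphism because the sets $\Theta(B_L)$
are cofinal among the compact subsets of $Q$.
\end{proof}

\section{Complexity of reflexivity}\label{sec:borel}

The closed subsets of a Polish space carry the Effros Borel structure, generated
by the conditions that a set meets a given open set. The well-founded trees on
$\N$, meaning those with no infinite branch, form a set that is not analytic
\cite[Section~27.A]{Kechris}.

\begin{theorem}\label{thm:borel}
There are a locally finite set $X_*\subset\R^3$ and a Borel map $T\mapsto X_T$
from trees on $\N$ to subsets of $X_*$ containing $0$, such that $G(X_T,\{0\})$
is reflexive if and only if $T$ is well-founded. Consequently, neither of the
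following families is analytic:
\begin{enumerate}
\item[(a)] the closed sets $X\subset\R^3$ containing $0$ for which $G(X,\{0\})$
is reflexive;
\item[(b)] the reflexive closed subgroups of the separable Banach space
$\F(\R^3,\{0\})$.
\end{enumerate}
\end{theorem}

\begin{proof}
Draw a subdivided infinite binary tree in the unit grid of the half-plane
$\{(r,z):r\ge1\}$. For example, start stage $n$ with horizontal tracks at
heights $0,\dots,2^n-1$. In successive columns, working from the top track down,
split the track at height $j$ into tracks at heights $2j$ and $2j+1$.

At each branch vertex, let one branch continue the current ray and let the other
start a new ray. This decomposes the tree into rays $R_s$, indexed by finite
sequences $s\in\N^{<\N}$, where the child $R_{si}$ starts at the $i$th branch
vertex after the initial point of $R_s$. Two distinct rays meet only if one is a
child of the other.

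Sample $R_s$ at the arclengths $j2^{-|s|}$, $j\ge1$. Rotate each sample point
$(r,z)$ about the $z$-axis, and take $\lceil2^{|s|+3}r\rceil$ equally spaced
points on the resulting circle. Consecutive points are at distance between
$2^{-|s|-2}$ and $2^{-|s|}$. Let $N_s\subset\R^3$ be the set of all these
points, and put
\[
X_T=\{0\}\cup\bigcup_{s\in T}N_s,\qquad
N_s^+=\bigcup_{t\in T,\ t\supseteq s}N_t .
\]
The set $X_*$ obtained from the full tree is locally finite. By
Theorem~\ref{thm:split}, reflexivity is equivalent to $\Omega(X_T,\{0\})=0$.

Suppose that $T$ has an infinite branch. Following its rays gives a path to
infinity in the half-plane. The circles obtained by rotating its points satisfy
the hypotheses of \eqref{eq:winding}. The angle about the $z$-axis, divided by
$2\pi$ and set to zero at the origin, is a phase with $w=1$. So $w/2\bmod1$ is a
nonzero element of $\Omega(X_T,\{0\})$.

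Suppose that $T$ is well-founded. Planar sample points of $R_s$ and $R_t$ at
distance less than $1$ lie on intersecting rays, and both belong to
$2^{-\max\{|s|,|t|\}}\Z^2$. It follows that each point of $N_s$ is at distance
at least $2^{-|s|-2}$ from every other point of $X_T$. It also follows that
$N_s^+$ is at distance at least $2^{-|s|}$ from its complement in $X_T$.

Fix $\Lambda\in\Omega(X_T,\{0\})$ and $\phi\in\Ph$. We show by well-founded
induction that $\Lambda(\phi1_{N_s^+})=0$ for all $s\in T$. Enumerate $N_s$, and
let $E_n$ be the union of its first $n$ points and the sets $N_{si}^+$ with
$i<n$. The induction hypothesis gives $\Lambda(\phi1_{E_n})=0$. Each $E_n$ is at
distance at least $2^{-|s|-2}$ from its complement. By (F2),
$\phi1_{E_n}\to\phi1_{N_s^+}$ boundedly, which completes the induction. At the
root we obtain $\Lambda(\phi)=0$.

Finally, regard $G(X_T,\{0\})$ as a closed subgroup of $\F(\R^3,\{0\})$. The
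inclusion is isometric by McShane's theorem. If $X_T$ or $G(X_T,\{0\})$ meets a
given open set, then finitely many nodes of $T$ witness this. Both assignments
are therefore Borel. Borel preimages of analytic sets are analytic, so (a) and
(b) follow.
\end{proof}

Part (b) shows that no Borel criterion can solve Kaplan's characterization
problem, even for the closed subgroups of one separable Banach space.

\section{Conclusion}\label{sec:conclusion}

We have determined all closed sets of birth--death pairs over which completed
virtual persistence diagrams satisfy Pontryagin duality. The finite index sets
of \cite{FA} can be replaced by closed null sets, and by no other closed subsets
of the line. For general sets of intervals there is exactly one further
obstruction, a winding number at infinity. In higher dimensions, winding numbers
make reflexivity non-Borel and produce every Polish dual of a $k_\omega$-group
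as a complement in the bidual.

Our arguments require proper metric pairs. For pairs that are not dust-like we
prove that duality fails, but we compute the whole bidual only for the full
half-plane. We do not claim that dimension seven is optimal in
Theorem~\ref{thm:universal}. It would be interesting to find the least dimension
in which all defect groups occur, and to extend the local criterion to complete
metric spaces that are not locally compact.

\end{document}
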